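# On Efficient Estimation in Latent Network Models over Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a latent network model, the $n$ nodes of a known graph carry hidden labels, and each of its $N$ edges carries an observation whose law depends on the labels of its endpoints. We study estimation when the graph is arbitrary. We assume that the labels are i.i.d. over a known number of classes, that the edge laws are fixed, and that the classes differ in the mean of a known edge statistic. The last condition holds for almost all Bernoulli and Poisson block models, but it excludes balanced ones. We construct an estimator that needs neither an initial point nor posterior sampling. For one-parameter exponential family observations, it attains the efficiency bound for *known* labels in nearly linear time whenever the average degree diverges, however slowly. If the average degree does not diverge, no estimator does. We also show that hiding the labels costs only $O(n)$ Fisher information on every graph, which gives an answer to a question of Fang and Li (2021) on the stability of gradients. Finally, for Poisson observations and known class proportions, we prove a converse to Fisher's identity. An estimator that attains the observed-data Cramér–Rao bound on random subgraphs can be turned, with polynomially many calls, into an algorithm for the posterior probabilities of the edge types on such a subgraph.

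## 1. Introduction

Latent variable models are usually fitted by reconstructing what is hidden. Joint maximum likelihood estimates the latent variables, while EM and stochastic gradient methods average over their posterior or sample from it. In a network, the posterior couples all nodes. The graph on which the data are recorded, such as a list of friendships, may also contain hubs, bottlenecks and many nodes of small degree.

Fang and Li (2021) consider block models on such a prescribed graph. They prove local convergence of a gradient method with sampled labels when every degree is at least a fixed power of $n$. They call a graph *super sparse* if nodes of degree $n^{o(1)}$ carry a non-vanishing share of the edges, and they ask how unstable the gradient is in that case. Behind this lie two basic questions. On which graphs do hidden labels cost any accuracy? And does accurate estimation require posterior computation?

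The available efficiency theorems concern complete or randomly sampled graphs, with degrees large enough that all labels can be recovered (Bickel et al., 2013; Mariadassou and Tabouy, 2020). That route is closed on a general graph. A node of degree $d$ is misclassified with probability exponentially small in $d$, and for $d\ll\log n$ this is far larger than the target accuracy $N^{-1/2}$.

We prove three results, none of which restricts the shape of the graph. All assume i.i.d. labels and fixed edge laws. The first two also assume that the classes have distinct mean edge statistics.

1. An explicit estimator of the block means differs from the estimator with known labels by $O_P(\sqrt n/N)$ when $N/n\to\infty$. For one-parameter exponential families, complete-data efficiency is attainable if and only if the average degree diverges, and it is then attainable in nearly linear time.
2. At the true parameter, sampling the labels from their posterior adds at most $Cn$ to the variance of the gradient, whose total is of order $N$. The relative instability vanishes exactly when the average degree diverges, provided the score depends on the labels.
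3. At bounded average degree, the natural target is the observed-data Cramér–Rao bound. For Poisson and similar counts with known class proportions, attaining it is at least as hard as Bayes-optimal decoding of the edge types, up to an arbitrarily small random deletion of edges.

Section 2 describes the model, and Section 3 gives the estimator and its relation to earlier work. Section 4 states the first two results and Section 5 the third. Section 6 concludes. All proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notation and Setting

Let $A$ be a simple undirected graph on $[n]$ without isolated nodes. It has $N$ edges, degrees $d_i$ and average degree $\bar d=2N/n$. The labels $z_i\in[K]$ are hidden, and $K\ge2$ is known. Given $z$, the observations $y_{ij}=y_{ji}$ on the edges are independent with laws $F_{z_iz_j}$, where $F_{kl}=F_{lk}$. We call these observations *marks*.

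Fix real functions $\phi$ and $g$ of a mark. The first is used to tell classes apart, and the second defines the target. With $\pi$ the vector of class probabilities, put

$$\Gamma_{kl}=\int\phi\,dF_{kl},\qquad \mu=\Gamma\pi,\qquad \theta_{kl}=\int g\,dF_{kl}.$$

We write $\phi_{ij}=\phi(y_{ij})$. Let $N_{kl}$ be the number of edges with endpoint labels $\{k,l\}$, and let $\pi_{kl}=\mathbb E N_{kl}/N$. The *oracle estimator* $\theta^{\rm or}_{kl}$ is the average of $g$ over these edges, or zero if there are none.

Constants $c,C>0$ and $O(\cdot)$ may depend on the model, but never on the graph. The Euclidean norm is $\|\cdot\|$.

### 2.2. Examples

**Block Model with Missing Dyads.** Let $A$ be the set of inspected pairs, $F_{kl}=\text{Bernoulli}(\theta_{kl})$ and $\phi(y)=g(y)=y$. Then $\theta^{\rm or}$ is the complete-data maximum likelihood estimator.

**Interaction Counts.** Let $A$ be a friendship list on which messages arrive as homogeneous Poisson processes. The counts are sufficient, so we take $F_{kl}=\text{Poisson}(\theta_{kl})$ and $\phi(y)=g(y)=y$.

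**General Event Sequences.** A mark may be a whole trajectory, for example of a Hawkes process. Theorem 1 needs no parametric form for $F_{kl}$.

## 3. Algorithms

The estimator averages polynomials of the marks over small trees in $A$. It has three ingredients.

**Orientation.** Choose a node of largest degree, direct its edges toward it, and delete it. Repeat on the remaining graph. Let $\Delta_j$ be the resulting in-degree of $j$, and set

$$m=12K,\qquad D=2\{1+(1+mK)(1+m)\}.$$

An arc $i\to j$ is *eligible* if $\Delta_j\ge D$. It is *active* if it is eligible and at least $D$ eligible arcs leave $i$. The number $N_0$ of active arcs satisfies

$$N-N_0\le 2Dn. \tag{1}$$

**Random trees.** Draw an active arc $i\to j_0$ uniformly, and call $i$ the *root*. Draw $mK$ further active arcs $i\to j_{hl}$, for $h\in[m]$ and $l\in[K]$, uniformly without replacement. The nodes $j_0$ and $j_{hl}$ are the *children*. For each child $j$ in turn, draw *leaves* $v_{j1},\dots,v_{jm}$ one at a time, uniformly among the in-neighbors of $j$ that are not yet in the tree. The tree has $D/2$ distinct nodes.

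For a function $\xi$ of the tree and the data, let $\Sigma[\xi]$ be $N_0$ times its expectation over the tree. Let $\hat\Sigma[\xi]$ be $N_0$ times its average over $\lceil RN\rceil$ independent trees, where $R\ge1$ is chosen by the user.

**Flat polynomials.** Given $a=(a_1<\dots<a_K)$, let $P_k$ be the Hermite interpolation polynomial of degree less than $m$ with

$$P_k(x)=\mathbf 1\{k=l\}+O\big((x-a_l)^{12}\big)\quad\text{as }x\to a_l,\qquad l\in[K].$$

Let $H_k(a;x_1,\dots,x_m)$ be the symmetric function, affine in each $x_h$, that equals $P_k(x)$ when all $x_h=x$.

We also use Prony's method, which recovers weights $w_k$ and ordered atoms $a_k$ from the moments $\sum_kw_ka_k^r$, $0\le r<2K$. It needs only linear algebra and the roots of one polynomial of degree $K$.

---

**Algorithm 1** Oriented Tree Estimator

**Input:** the graph, the marks, $K$, $\phi$, $g$ and $R$.

1. Orient the graph and draw $\lceil RN\rceil$ trees.
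2. Apply Prony's method to $N_0^{-1}\hat\Sigma\big[\prod_{h\le r}\phi_{j_0v_{j_0h}}\big]$, $0\le r<2K$. Call the weights $\tilde\pi$ and the atoms $\tilde\mu$.
3. In each tree, compute
$$\alpha_j^l=H_l(\tilde\mu;\phi_{jv_{j1}},\dots,\phi_{jv_{jm}}),\qquad \Omega=\prod_{h,l}\alpha^l_{j_{hl}},\qquad V_h=\sum_l\tilde\pi_l\phi_{ij_{hl}}.$$
4. Apply Prony's method to $N_0^{-1}\hat\Sigma[\Omega V_1\cdots V_r]$, $0\le r<2K$. Call the atoms $\tilde\nu$.
5. In each tree, compute $\beta^k=H_k(\tilde\nu;V_1,\dots,V_m)$ and $W_{kl}=\Omega(\beta^k\alpha_{j_0}^l+\beta^l\alpha_{j_0}^k)$.

**Output:** $\hat\theta_{kl}=\hat\Sigma[W_{kl}\,g(y_{ij_0})]\big/\hat\Sigma[W_{kl}]$, or zero if a step is undefined.

---

The cost is $O(RN)$ operations and two root computations of fixed degree. Three features explain the design.

1. No node is classified. The scores $\alpha_j^l$ and $\beta^k$ stand in for label indicators. Flatness removes both their low-order noise and their low-order dependence on the pilot estimates.
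2. Children and roots are treated differently. A child's score averages over the unknown labels of its leaves. The root's score uses the labels of its children, which $\Omega$ fixes to a prescribed pattern. This matters when many roots share a few hubs, because the hub labels would otherwise produce a common error that does not average out.
3. The orientation limits how much any one label can influence the estimator through its role as a leaf (Lemma 1). This replaces assumptions of regularity or expansion.

**Connections to likelihood methods**

Bickel et al. (2013) prove complete-data efficiency of maximum likelihood and variational estimators when all dyads are observed and the expected degree grows faster than $\log n$. Tang et al. (2022) obtain it for spectral estimators at degrees $\omega(\sqrt n)$. The closest result to ours is that of Mariadassou and Tabouy (2020), where dyads are sampled independently at random. These papers cover balanced models, and the first two cover vanishing edge probabilities. We cover neither, but we allow any observation graph and find the exact degree condition. Distinctness of the $\mu_k$ is the identifiability condition of Celisse et al. (2012).

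**Connections to moment methods and orthogonal scores**

Bickel et al. (2011) estimate block models from counts of small trees, at rate $n^{-1/2}$. Flatness is a form of higher-order Neyman orthogonality (Mackey et al., 2018), which Bonhomme et al. (2024) apply to incidental parameters. Our contribution is the oriented two-level construction, together with a variance bound that holds on every graph.

**Connections to computational reductions**

Bresler et al. (2014) and Montanari (2015a) show that estimating a graphical model from its sufficient statistics allows one to approximate its partition function. Chewi et al. (2025) obtain efficient estimators from denoising score matching. Ding et al. (2025) use edge subsampling to give conditional lower bounds for learning block models, and Ghandali (2026) proves a Cramér–Rao bound for cycle statistics. Theorem 3 concerns a single network in which the optimal *rate* may be easy to attain. It extracts the posterior from optimality of the *constant*.

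## 4. Theoretical Analysis

We use the following assumptions.

**A1** The labels are i.i.d. with probabilities $\pi_k>0$.

**A2** The functions $\phi$ and $g$ are square integrable under every $F_{kl}$.

**A3** The $\mu_k$ are distinct. We number the classes so that $\mu_1<\dots<\mu_K$.

In the Bernoulli and Poisson examples, A3 fails only on a null set of parameters. That set contains the planted partition model with equal class probabilities.

### 4.1. Equivalence to the Oracle

**Theorem 1** *Under A1–A3, there is a constant $C$ such that for every graph, every $R\ge1$ and every $u>0$, the output of Algorithm 1 satisfies*

$$\mathbb P\left(\sqrt N\,\|\hat\theta-\theta^{\rm or}\|>u\sqrt{\frac1{\bar d}+\frac1R}\right)\le \frac Cu+\frac C{\sqrt{\bar d}}.$$

Thus $\hat\theta-\theta^{\rm or}=o_P(N^{-1/2})$ as soon as $\bar d$ and $R$ diverge, at any speed. With $R=\bar d$, the difference is $O_P(\sqrt n/N)$. The graph may be disconnected, and it may mix leaves with hubs of degree comparable to $n$.

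### 4.2. Stability of the Gradient

For this subsection we add a parametric assumption.

**A4** The laws $F_{kl}$ have positive densities with respect to a common measure, differentiable in a finite-dimensional parameter that does not enter $\pi$. Each score $s_{kl}$ has mean zero under $F_{kl}$ and is square integrable under every $F_{k'l'}$.

The complete-data score is $X(z,y)=\sum_{ij\in A}s_{z_iz_j}(y_{ij})$. By Fisher's identity, the observed score is $S=\mathbb E[X\mid y]$. Let $I_c$ and $I$ be their covariance matrices. The matrix $I_c/N$ does not depend on the graph.

A gradient computed from a draw $z'$ of the joint posterior, at the true parameter, has mean squared error

$$\mathcal M(A):=\mathbb E\|X(z',y)-S\|^2=\operatorname{tr}(I_c-I)=\min_T\mathbb E\|X-T(y)\|^2. \tag{2}$$

This is the missing information (Louis, 1982). The question of Fang and Li is informal, and we take (2) as the measure of instability.

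**Theorem 2** *Assume A1–A4. On every graph, $\mathcal M(A)\le Cn$. If also $s_{kl}\ne s_{k'l}$ on a set of positive measure for some $k,k',l$, then $\mathcal M(A)\ge\sum_ie^{-Cd_i}$, and hence*

$$\frac{2e^{-C\bar d}}{\bar d}\le\frac{\mathcal M(A)}N\le\frac{2C}{\bar d}.$$

Each hidden label therefore costs at most the information in a bounded number of edges. The order $n$ is attained whenever a fixed fraction of the nodes have bounded degree. A graph whose degrees all grow like $\log\log n$ is super sparse, yet its gradient is stable in the sense that $\mathcal M(A)=o(N)$.

Call an estimator *oracle efficient* if $\sqrt N(\hat\theta-\theta-I_c^{-1}X)\to0$ in probability.

**Corollary 1** *Let the $F_{kl}$ belong to a regular one-parameter natural exponential family, with free means $\theta_{kl}$ and variances $\sigma^2_{kl}$ for $k\le l$. Take $g(y)=y$ and assume A1–A3. Along any sequence of graphs with $N\to\infty$, an oracle efficient estimator exists if and only if $\bar d\to\infty$. In that case Algorithm 1 with any $R\to\infty$ is oracle efficient, and*

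$$\sqrt N(\hat\theta-\theta)\Rightarrow \mathcal N\big(0,\operatorname{diag}(\sigma_{kl}^2/\pi_{kl})\big).$$

## 5. Analysis of the Observed-Data Bound

When $\bar d$ stays bounded, Theorem 2 shows that a fixed fraction of the information is lost, and the relevant bound is $I^{-1}$. Fisher's identity computes the score from posterior probabilities. We show that these probabilities can in turn be computed from any efficient estimator. The result holds on every graph and does not use A3.

**B1** Assumption A1 holds and $\pi$ is known. Edge $e=ij$ has type $x_e=\tau(z_i,z_j)$, where $\tau$ is a known symmetric map onto $[L]$.

**B2** A mark of type $a$ has mass function $f_a$ and mean $\theta_a$ in a regular natural exponential family on the integers. The support contains $\mathcal V=\{0,\dots,L(L+1)-1\}$. The parameter is $\theta=(\theta_1,\dots,\theta_L)$, and its entries are distinct.

Poisson marks satisfy the support condition, while Bernoulli marks do not. The map $\tau$ allows tied parameters, as in the planted partition model.

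### 5.1. Algorithm

Let $\hat\theta(B,y_B)$ be any estimator that accepts subgraphs $B\subset A$. Let $S_B$ and $I_B$ be the score and information of $y_B$. Appendix C shows that $I_B$ is invertible for nonempty $B$. Define the *efficiency defect*

$$\varepsilon(B)=\mathbb E\min\big\{1,\ |B|\,\|\hat\theta-\theta-I_B^{-1}S_B\|^2\big\},\qquad \varepsilon(\emptyset)=0.$$

Convergence of the defect to zero is the usual linear expansion of an asymptotically efficient estimator. For an unbiased estimator under the Cramér–Rao regularity conditions, $\varepsilon(B)\le |B|(\mathbb E\|\hat\theta-\theta\|^2-\operatorname{tr}I_B^{-1})$.

Write $\dot f_a=\partial f_a/\partial\theta_a$. For a probability vector $p$ and an $L\times L$ matrix $\Lambda$, define

$$f^p=\sum_bp_bf_b,\qquad \Phi_a(v;p,\Lambda)=\frac{p_a\dot f_a(v)+\sum_b\Lambda_{ab}f_b(v)}{f^p(v)},\quad v\in\mathcal V. \tag{3}$$

As a function of a single mark, the score has the form (3), with $p$ the posterior of that edge's type given the other marks. The algorithm reads off $p$ after averaging over random edge deletions, which suppresses the error of the estimator. Let $B_s$ denote the subgraph that keeps each edge independently with probability $s$.

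---

**Algorithm 2** Posterior Probabilities from an Estimator

**Input:** $A$, $y$, $\pi$, $\theta$, the estimator, and tolerances $\epsilon,\gamma$.

1. Draw $s$ uniformly from $[1-\gamma,1-\gamma/2]$. Put $s'=s+\gamma\epsilon^{1/4}/2$ and draw $B'=B_{s'}$.
2. Let $T(B,y_B)$ be the estimate of $S_B$ obtained by truncating and rescaling $\hat\theta-\theta$, as in Step 1 of Appendix C.
3. For each $e\in A$ and $v\in\mathcal V$, keep each edge of $B'\setminus e$ with probability $s/s'$ and add $e$. Subtract the value of $T$ at $y_e=0$ from its value at $y_e=v$. Let $\hat\Phi_e(v)$ be the average over independent repetitions.
4. Fit (3) to $\hat\Phi_e$ by least squares, with $p$ in an $\epsilon$-net of the simplex. Call the fitted vector $\hat p_e$.

**Output:** $B'$ and the probability vectors $\hat q_e(a)\propto\hat p_e(a)f_a(y_e)$.

---

### 5.2. Analysis

**Theorem 3** *Assume B1–B2, and let $0<\epsilon\le1$ and $0<\gamma\le1/2$. Suppose that $\mathbb E\,\varepsilon(B_s)\le\epsilon$ when $s$ is uniform on $[1-\gamma,1]$. Then, on every graph, Algorithm 2 can be run with $\operatorname{poly}(N,1/\epsilon)$ operations and calls to the estimator so that*

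$$\frac1N\sum_{e\in A}\mathbb E\big\|\hat q_e-\mathbb P(x_e=\cdot\mid y_{B'\cup e})\big\|_1\le C\epsilon^{1/8}\gamma^{-1/2}.$$

Squared error is Lipschitz on the simplex, and the Bayes risk decreases as edges are added. This gives the following consequence.

**Corollary 2** *Assume B1–B2 and fix $\gamma\in(0,1/2]$ and $\eta>0$. Suppose that, along a sequence of graphs, a polynomial-time estimator has $\mathbb E\,\varepsilon(B_s)\to0$ for each $s\in[1-\gamma,1]$. Then a polynomial-time algorithm that knows $(\pi,\theta)$ estimates the type indicators with average squared error eventually at most $\eta$ plus the Bayes risk given $y_{B_{1-\gamma}}$.*

The optimal rate alone carries no such implication. For Poisson marks, the $r$th empirical factorial moment is $\sum_aw_a\theta_a^r+O_P(N^{-1/2})$, where $w_a$ is the fraction of edges of type $a$. If the maximum degree is $o(N)$, Prony's method therefore estimates the ordered rates to $O_P(N^{-1/2})$ in linear time.

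Bayes-optimal decoding is conjectured to be intractable in some sparse block models (Decelle et al., 2011; Montanari, 2015b). Wherever the decoding task of Corollary 2 is intractable, so is efficient estimation. We do not prove any such conjecture.

## 6. Conclusion

For exponential family block models with i.i.d. labels and distinct class means, the average degree alone decides whether hidden labels cost first-order accuracy. When it diverges, they cost nothing, and no posterior computation is needed. When it is bounded, they cost a fixed fraction of the information. For Poisson marks, using all of the remaining information then requires posterior computation in the sense of Theorem 3.

The constants in Theorem 1 grow quickly with $K$, and we have not tested the estimator numerically. We leave open whether Theorems 1 and 2 hold for balanced models, and whether Theorem 3 holds for binary marks.

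## References

P. Bickel, A. Chen, and E. Levina. The method of moments and degree distributions for network models. *Annals of Statistics*, 39(5), 2011.

P. Bickel, D. Choi, X. Chang, and H. Zhang. Asymptotic normality of maximum likelihood and its variational approximation for stochastic blockmodels. *Annals of Statistics*, 41(4), 2013.

S. Bonhomme. Functional differencing. *Econometrica*, 80(4), 2012.

S. Bonhomme, K. Jochmans, and M. Weidner. A Neyman-orthogonalization approach to the incidental parameter problem. Preprint, 2024.

G. Bresler, D. Gamarnik, and D. Shah. Hardness of parameter estimation in graphical models. In *NIPS*, 2014.

A. Celisse, J.-J. Daudin, and L. Pierre. Consistency of maximum-likelihood and variational estimators in the stochastic block model. *Electronic Journal of Statistics*, 6, 2012.

S. Chewi, A. Kalavasis, A. Mehrotra, and O. Montasser. DDPM score matching and distribution learning. Preprint, 2025.

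A. Decelle, F. Krzakala, C. Moore, and L. Zdeborová. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Physical Review E*, 84, 2011.

J. Ding, Y. Hua, L. Slot, and D. Steurer. Low degree conjecture implies sharp computational thresholds in stochastic block model. arXiv:2502.15024, 2025.

G. Fang and P. Li. On estimation in latent variable models. In *ICML*, PMLR 139, 2021.

S. Ghandali. Slow beats fast at the Kesten–Stigum threshold. arXiv:2610.08872, 2026.

T. A. Louis. Finding the observed information matrix when using the EM algorithm. *Journal of the Royal Statistical Society B*, 44(2), 1982.

L. Mackey, V. Syrgkanis, and I. Zadik. Orthogonal machine learning: Power and limitations. In *ICML*, 2018.

M. Mariadassou and T. Tabouy. Consistency and asymptotic normality of stochastic block models estimators from sampled data. *Electronic Journal of Statistics*, 14(2), 2020.

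A. Montanari. Computational implications of reducing data to sufficient statistics. *Electronic Journal of Statistics*, 9(2), 2015a.

A. Montanari. Finding one community in a sparse graph. *Journal of Statistical Physics*, 161, 2015b.

M. Tang, J. Cape, and C. E. Priebe. Asymptotically efficient estimators for stochastic blockmodels: The naive MLE, the rank-constrained MLE, and the spectral estimator. *Bernoulli*, 28(2), 2022.

## Appendix A. Proof of Theorem 1

### A.1. Three Lemmas

Let $o_v$ be the out-degree of $v$, and let $b_v$ be the number of active arcs leaving $v$.

**Lemma 1** *For every node $v$, we have $o_v\le\sqrt{2N}$ and $\sum_{j:v\to j}\Delta_j^{-3/2}\le3$.*

*Proof.* List the out-neighbors of $v$ in reverse order of deletion. When the $r$th was deleted, $v$ was still present and had at least $r$ edges. The deleted node had largest degree, so its in-degree is at least $r$. The claims follow from $1+\dots+o_v\le N$ and $\sum_r r^{-3/2}<3$. ∎

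The arc from the root to any specified child position is uniform on the active arcs. Hence

$$N_0\,\mathbb P(\text{the root is }i)=b_i,\qquad N_0\,\mathbb P(\text{a specified child is }j)\le\Delta_j. \tag{4}$$

Given the earlier choices, a leaf of $j$ equals any given node with probability at most $2/\Delta_j$.

Below, $\xi$ is a fixed square integrable function of the labels and marks of a tree, and $\xi(\omega)$ is its value on the tree $\omega$. Since the nodes of $\omega$ are distinct, the law of $\xi(\omega)$ does not depend on $\omega$. In particular $|\mathbb E\,\xi(\omega)\xi(\omega')|\le C$.

**Lemma 2** *Fix a child position $j$ and $r$ of its leaf positions. Suppose that $\xi=\xi'\prod_v(\phi_{jv}-\mu_{z_j})$, where the product is over these leaves and $\xi'$ involves neither their labels nor their marks. Then*

$$\mathbb E\,\Sigma[\xi]^2\le CN^{3/2}\ \text{ if }r\ge1,\qquad \mathbb E\,\Sigma[\xi]^2\le Cn\ \text{ if }r\ge4.$$

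*Proof.* By moving factors into $\xi'$, we may take $r=1$ or $r=4$. Let $U(\omega)$ be the set of these $r$ leaves. If some $v\in U(\omega)$ is not a node of $\omega'$, then integrating over $(z_v,y_{jv})$ gives $\mathbb E\,\xi(\omega)\xi(\omega')=0$. The same holds with the trees exchanged.

For $r$-sets $U,U'$, put

$$w(U,U')=N_0\,\mathbb P\big(U(\omega)=U,\ U'\subset\omega\big),\qquad w(U)=N_0\,\mathbb P(U(\omega)=U).$$

We have $w(U,U')\le w(U)$. Since a tree has boundedly many nodes, $\sum_{U'}w(U,U')\le Cw(U)$. Therefore

$$\mathbb E\,\Sigma[\xi]^2\le C\sum_{U,U'}w(U,U')w(U',U)\le C\sum_{U,U'}w(U,U')^2\le C\sum_Uw(U)^2.$$

By (4), $w(U)\le C\sum_j\Delta_j^{1-r}$, where the sum is over common out-neighbors of the nodes in $U$. For $r=1$, Lemma 1 gives $\sum_Uw(U)^2\le C\sum_vo_v^2\le CN^{3/2}$.

For $r=4$, let $c_{jj'}\le(\Delta_j\Delta_{j'})^{1/2}$ be the number of common in-neighbors of $j$ and $j'$. Summing over nodes of positive in-degree and using Lemma 1,

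$$\sum_Uw(U)^2\le C\sum_{j,j'}\frac{c_{jj'}^4}{(\Delta_j\Delta_{j'})^3}\le C\sum_{j,j'}\frac{c_{jj'}}{(\Delta_j\Delta_{j'})^{3/2}}=C\sum_v\Big(\sum_{j:v\to j}\Delta_j^{-3/2}\Big)^2\le Cn.\qquad∎$$

Define $\Omega^*=\prod_{h,l}\mathbf 1\{z_{j_{hl}}=l\}$ and $p_0=\mathbb E\,\Omega^*=\prod_l\pi_l^m$. A *root edge* joins the root to a child.

**Lemma 3** *Let $\xi$ involve only the labels of the root and children and the marks of root edges.*

*(a) Suppose that $\xi$ has factors $\phi_{ij}-\Gamma_{z_iz_j}$ on $r$ distinct root edges and does not otherwise involve their marks. Then $\mathbb E\,\Sigma[\xi]^2$ is at most $CN$ if $r\ge1$, and at most $Cn$ if $r\ge2$.*

*(b) If $\xi=(\Omega^*-p_0)\mathbf 1\{z_i=k,z_{j_0}=l\}\psi(y_{ij_0})$ with $\int\psi\,dF_{kl}=0$, then $\mathbb E\,\Sigma[\xi]^2\le Cn$.*

*(c) If $\xi$ involves labels only, then $\operatorname{Var}\Sigma[\xi]\le CnN$. Also $\operatorname{Var}N_{kl}\le CnN$.*

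*Proof.* (a) Conditioning on $z$ shows that $\mathbb E\,\xi(\omega)\xi(\omega')=0$ unless the $r$ edges of $\omega$ are root edges of $\omega'$. The orientation then forces a common root. By (4), the second moment is at most $C\sum_{i:b_i>0}b_i^{2-r}$.

(b) A nonzero term requires the same arc $i\to j_0$ in both trees. It also requires that some $j_{hl}$ of $\omega$ be a child of $\omega'$, since otherwise the factor $\Omega^*-p_0$ of $\omega$ integrates to zero. Given a common root $i$, these two events have joint probability $O(b_i^{-2})$. Each root thus contributes $O(1)$.

(c) Two terms are independent unless they share a node whose label is used. Both variances are therefore at most $C\sum_vd_v^2\le CnN$. ∎

### A.2. The Main Argument

We may assume that $\bar d$ exceeds a large constant, since otherwise the theorem holds by increasing $C$. Then $N_0\ge N/2$ by (1). Put

$$\rho^2=n+N/R\le3N,\qquad \delta=N^{-1/8},$$

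and fix $1\le\lambda\le c\,\bar d^{1/4}$ with $c$ small. Since $\bar d\le\sqrt{2N}$, we have $\lambda\le 2cN^{1/8}$.

For every fixed $\xi$, we have $\mathbb E(\hat\Sigma[\xi]-\Sigma[\xi])^2\le CN/R$. So Lemmas 2 and 3 hold for $\hat\Sigma$, with each bound $Cn$ replaced by $C\rho^2$. We also have the trivial bound $\mathbb E\,\hat\Sigma[\xi]^2\le CN^2$.

The expansions below involve a fixed finite list of monomials. Each is a product of label indicators and functions of distinct marks, so it is square integrable by A2. The pilot estimates enter only through scalar coefficients of these monomials, and hence no sample splitting is needed.

We work on the event that each statistic to which we apply a second moment or variance bound is within $\lambda$ times the square root of that bound. By Chebyshev's inequality, this event has probability at least $1-C/\lambda^2$.

We use one algebraic identity. For any real $t$,

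$$H_k(a;x)=\sum_{U\subset[m]}\frac{(m-|U|)!}{m!}P_k^{(|U|)}(t)\prod_{h\in U}(x_h-t). \tag{5}$$

Indeed, both sides are symmetric, are affine in each coordinate, and agree on the diagonal. Suppose that $a$ is near $\mu$ and $|t-a_l|\le\delta$. After $\mathbf 1\{k=l\}$ is subtracted from (5), all coefficients are $O(1)$, and those with $|U|\le3$ are $O(\delta^9)=O(1/N)$. If $t=a_l$, the latter coefficients vanish.

**Step 1: the first pilot.** Write each $\phi_{j_0v}$ as $\mu_{z_{j_0}}$ plus its centered part. By Lemma 2, the moments in line 2 of Algorithm 1 equal

$$\sum_kw_k\mu_k^r+O(\lambda N^{-1/4}),\qquad w_k=N_0^{-1}\hat\Sigma[\mathbf 1\{z_{j_0}=k\}].$$

Lemma 3(c) gives $w_k=\pi_k+O(\lambda\bar d^{-1/2})$.

At positive weights and distinct atoms, the Jacobian of the moment map is a confluent Vandermonde matrix with rescaled columns, so it is nonsingular. Its inverse, which Prony's method computes, is therefore Lipschitz near the moments of $(\pi,\mu)$. Comparing with $(w,\mu)$ gives $\|\tilde\mu-\mu\|\le C\lambda N^{-1/4}\le\delta$. Also $\tilde\pi$ lies in any prescribed neighborhood of $\pi$ once $c$ is small.

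**Step 2: the children.** Apply (5) to $\alpha_j^l$ with $t=\mu_{z_j}$, splitting according to the value of $z_j$. Consider a product of such scores over distinct children, multiplied by a fixed square integrable function $\Psi$ of the root-edge marks.

On multiplying out, the leading term has $\mathbf 1\{z_j=l\}$ in place of each $\alpha_j^l$. Every other term has either a coefficient $O(1/N)$, or a bounded coefficient and at least four centered leaves of one child. The trivial bound and Lemma 2 give

$$\hat\Sigma\Big[\Psi\prod_j\alpha_j^{l_j}\Big]=\hat\Sigma\Big[\Psi\prod_j\mathbf 1\{z_j=l_j\}\Big]+O(\lambda\rho). \tag{6}$$

By linearity, (6) extends to combinations of finitely many such $\Psi$ with bounded random coefficients.

**Step 3: the second pilot.** Put $\nu=\Gamma\tilde\pi$, which is near $\mu$. When $\Omega^*=1$ and $z_i=k$,

$$V_h-\nu_k=\sum_l\tilde\pi_l\,(\phi_{ij_{hl}}-\Gamma_{kl}). \tag{7}$$

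By (6), (7) and Lemma 3(a), the moments in line 4 equal

$$\sum_kw_k'\nu_k^r+O(\lambda N^{-1/2}),\qquad w_k'=N_0^{-1}\hat\Sigma[\Omega^*\mathbf 1\{z_i=k\}].$$

Lemma 3(c) gives $w_k'=p_0\pi_k+O(\lambda\bar d^{-1/2})$. As in Step 1, $\|\tilde\nu-\nu\|\le\delta$. The entries of $\nu$ are increasing, so the two pilots number the classes in the same way.

**Step 4: the root.** Let $\psi$ be a fixed function, square integrable under all the mark laws. In $\hat\Sigma[\Omega\beta^k\alpha_{j_0}^l\psi(y_{ij_0})]$, first use (6) to replace the child scores by indicators. Then expand $\beta^k$ by (5) at $t=\nu_{z_i}$ and substitute (7). Each term other than $\mathbf 1\{z_i=k\}$ has a coefficient $O(1/N)$ or at least four centered root edges. Lemma 3(a) gives

$$\hat\Sigma[\Omega\beta^k\alpha_{j_0}^l\psi(y_{ij_0})]=\hat\Sigma[\Omega^*\mathbf 1\{z_i=k,z_{j_0}=l\}\psi(y_{ij_0})]+O(\lambda\rho). \tag{8}$$

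Now suppose that $\int\psi\,dF_{kl}=0$. By Lemma 3(b), we may replace $\Omega^*$ by $p_0$. We may also replace $\hat\Sigma$ by $\Sigma$, which is then the sum over active arcs. The corresponding sum over inactive arcs has second moment at most $Cn$, by (1) and conditional independence. Hence

$$\hat\Sigma[\Omega\beta^k\alpha_{j_0}^l\psi(y_{ij_0})]=p_0\sum_{i\to j}\mathbf 1\{z_i=k,z_j=l\}\psi(y_{ij})+O(\lambda\rho), \tag{9}$$

where the sum is over all arcs.

**Step 5: the ratio.** Put $Z_{kl}=N_{kl}(\theta^{\rm or}_{kl}-\theta_{kl})$. Its second moment is $O(N)$, so $Z_{kl}=O(\lambda\sqrt N)$. Let $\kappa=p_0(1+\mathbf 1\{k=l\})$. Apply (9) with $\psi=g-\theta_{kl}$. Apply (8) with $\psi=1$, together with Lemma 3(c) and (1). Adding the two orientations gives

$$\hat\theta_{kl}-\theta_{kl}=\frac{\kappa Z_{kl}+O(\lambda\rho)}{\kappa N_{kl}+O(\lambda\sqrt{nN})},\qquad N_{kl}=N\pi_{kl}+O(\lambda\sqrt{nN}).$$

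Both $N_{kl}$ and the denominator are at least a constant multiple of $N$. It follows that $\|\hat\theta-\theta^{\rm or}\|\le C\lambda^2\rho/N$.

Finally, $\rho^2/N=2/\bar d+1/R$. Take $\lambda^2=\min\{u/(2C),c^2\bar d^{1/2}\}$. If this is less than one, the asserted bound is trivial after increasing its constant. Otherwise it follows from the failure probability $C/\lambda^2$. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 1

**Upper bound.** If there are no active arcs, then $N\le2Dn$, and we take $T=0$ in (2). Otherwise, form the scores of Algorithm 1 from the true values $\tilde\pi=\pi$ and $\tilde\mu=\tilde\nu=\mu$, and put

$$T=p_0^{-1}\sum_{k,l}\Sigma\big[\Omega\beta^k\alpha_{j_0}^l\,s_{kl}(y_{ij_0})\big].$$

This is a function of $y$. In Steps 2 and 4 above, all coefficients are now deterministic, and those bounded by $O(1/N)$ vanish. Thus $T-X$ is a fixed linear combination of the sum over inactive arcs and of terms covered by Lemma 2 with $r\ge4$, Lemma 3(a) with $r\ge2$, and Lemma 3(b). None of these bounds requires $\bar d$ to be large. Hence $\mathbb E\|T-X\|^2\le Cn$.

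**Lower bound.** Let $X_i$ be the part of $X$ that comes from the edges at $i$, and put $\zeta_i=\mathbb E\operatorname{tr}\operatorname{Var}(X_i\mid y,z_{-i})$. The labels in an independent set $U$ are conditionally independent given $y$ and the labels outside $U$. Therefore

$$\mathcal M(A)\ge\mathbb E\operatorname{tr}\operatorname{Var}(X\mid y,z_{-U})=\sum_{i\in U}\zeta_i.$$

Order the nodes uniformly at random, and let $U$ consist of those that precede all their neighbors. Averaging gives $\mathcal M(A)\ge\sum_i\zeta_i/(d_i+1)$.

Choose a set $E$ of marks, of positive measure, on which all densities lie in $[c,C]$ and one coordinate of $s_{kl}-s_{k'l}$ has constant sign and modulus at least $c$. With probability at least $e^{-Cd_i}$, all neighbors of $i$ have label $l$ and all marks at $i$ lie in $E$. On this event, the values $z_i=k$ and $z_i=k'$ each have conditional probability at least $e^{-Cd_i}$, and they give values of $X_i$ at distance at least $c$.

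Since $d_i\ge1$, increasing $C$ gives $\zeta_i/(d_i+1)\ge e^{-Cd_i}$. Jensen's inequality gives $\sum_ie^{-Cd_i}\ge ne^{-C\bar d}$. ∎

**Proof of Corollary 1.** Assumption A4 holds, and the scores depend on the labels because $K\ge2$. Here $(I_c^{-1}X)_{kl}=Z_{kl}/(N\pi_{kl})$. If $\bar d\to\infty$, Lemma 3(c) gives $N_{kl}/N\to\pi_{kl}$ in probability. Theorem 1 then gives oracle efficiency, and the central limit theorem conditional on $z$ gives the limit law.

Conversely, suppose that $\hat\theta$ is oracle efficient. Then $T=I_c(\hat\theta-\theta)$ satisfies $(T-X)/\sqrt N\to0$ in probability. The variables $X/\sqrt N$ are bounded in $L^4$. Projecting $T/\sqrt N$ onto a ball and letting the radius grow after $N\to\infty$ shows, by (2), that $\mathcal M(A)=o(N)$. Theorem 2 then forces $\bar d\to\infty$. ∎

## Appendix C. Proof of Theorem 3

On $\mathcal V$, we can write $f_a(v)=C_ah(v)t_a^v$ with $h>0$ and distinct $t_a>0$. Also $\dot f_a(v)$ is a positive multiple of $(v-\theta_a)f_a(v)$. By the confluent Vandermonde determinant, for any $r$ distinct positive numbers $t$, the functions $t^v$ and $vt^v$ are linearly independent on $\{0,\dots,2r-1\}$.

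**Lemma 4** *For all $(p,\Lambda)$ and $(p',\Lambda')$,*

$$\|p-p'\|\le C\|\Phi(\cdot;p,\Lambda)-\Phi(\cdot;p',\Lambda')\|,\qquad \|\Lambda\|\le C\big(1+\|\Phi(\cdot;p,\Lambda)\|\big).$$

*Proof.* There are at most $L(L+1)/2$ products $t_bt_{b'}$, and for fixed $a$ the products $t_at_b$ are distinct. Hence there is a function $u_a$ on $\mathcal V$ with

$$\sum_vu_af_bf_{b'}=0,\qquad \sum_vu_a\dot f_af_b=1\qquad\text{for all }b,b'.$$

Substituting (3) gives

$$\sum_vu_a(v)f^p(v)f^{p'}(v)\big\{\Phi_a(v;p,\Lambda)-\Phi_a(v;p',\Lambda')\big\}=p_a-p'_a.$$

This proves the first bound. The second follows from $\sum_b\Lambda_{ab}f_b=f^p\Phi_a-p_a\dot f_a$ and linear independence of the $f_b$. ∎

Eliminating nuisance coefficients by an orthogonal function is the idea of functional differencing (Bonhomme, 2012). We use it again in Step 1.

**Step 1: from the estimator to the score.** Choose $\psi_a$ supported on $\mathcal V$ with $\sum_v\psi_af_b=0$ and $\sum_v\psi_a\dot f_b=\mathbf 1\{a=b\}$. The statistics $\sum_{e\in B}\psi_a(y_e)$ are centered given the types and have variance $O(|B|)$. The derivative matrix of their means is diagonal, with entries $|B|\,\mathbb P(x_e=a)$. The information inequality and comparison with the complete data give

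$$c|B|\,\mathrm{Id}\preceq I_B\preceq C|B|\,\mathrm{Id}.$$

For nonempty $B$, put $Z^*=|B|^{1/2}I_B^{-1}S_B$, whose covariance is $Q=|B|I_B^{-1}$. We have $\mathbb E\|Z^*\|^4\le C$, because $S_B$ is the conditional expectation of a sum of terms that are independent and centered given the types.

Let $Z$ be the projection of $|B|^{1/2}(\hat\theta-\theta)$ onto the ball of radius $\epsilon^{-1/4}$. Comparing $Z$ with the projection of $Z^*$ gives

$$\mathbb E\|Z-Z^*\|^2\le C\chi_B,\qquad \chi_B=\epsilon^{-1/2}\varepsilon(B)+\epsilon^{1/2}.$$

Average $ZZ^\top$ over $\lceil\epsilon^{-2}\rceil$ independently simulated data sets on $B$. Clip the eigenvalues to a fixed interval $[c,C]$ that contains those of $Q$, and call the result $\hat Q$. Before clipping, the bias is $O(\chi_B^{1/2}+\chi_B)$ and the variance is $O(\epsilon)$. Clipping does not increase the Frobenius distance to $Q$, and it makes that distance bounded. So $\mathbb E\|\hat Q-Q\|^2\le C\chi_B$.

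Set $T=|B|^{1/2}\hat Q^{-1}Z$, with $T=0$ for empty $B$. We have $S_B=|B|^{1/2}Q^{-1}Z^*$, and $\hat Q$ is independent of the data. For $B=B_s$ with $s$ as in Algorithm 2, the hypothesis gives $\mathbb E\,\varepsilon(B)\le2\epsilon$. Therefore

$$\mathbb E\|T-S_B\|^2\le CN\epsilon^{1/2},\qquad \|T\|\le CN^{1/2}\epsilon^{-1/4}. \tag{10}$$

By the second bound, polynomially many repetitions make the Monte Carlo error in line 3 at most $\epsilon$ in root mean square.

**Step 2: smoothing.** Put $\delta=s'-s$ and $r=s/s'$. Obtain $B$ from $B'$ by keeping each edge with probability $r$. Let $Y_e=y_e$ for $e\in B$ and $Y_e=*$ otherwise, and define $Y'$ from $B'$ in the same way. For a function $G(Y)$, let $D_eG(v)$ be its value at $Y_e=v$ minus its value at $Y_e=0$. We claim that, for fixed $s$,

$$\sum_e\mathbb E\big\|\mathbb E[D_eG\mid Y']\big\|^2\le\frac C\delta\,\mathbb E\|G\|^2. \tag{11}$$

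Condition on the types. This does not change the law of $Y$ given $Y'$, and it makes the pairs $(Y_e,Y'_e)$ independent. For a centered function $\varphi$ of $Y_e$,

$$\mathbb E[\varphi(Y_e)\mid Y'_e]=r\varphi(Y_e')+(1-r)\varphi(*).$$

The variance of the right side is at most $r^2\mathbb E\varphi(Y_e')^2\le r\,\mathbb E\varphi(Y_e)^2$.

Let $G=\sum_{U\subset A}G_U$ be the Hoeffding decomposition, and put $G^e=\mathbb E[G\mid Y_e,Y'_{-e}]$. Applying the last bound in each coordinate other than $e$ gives

$$\mathbb E\operatorname{tr}\operatorname{Var}(G^e\mid Y'_{-e})\le\sum_{U\ni e}r^{|U|-1}\mathbb E\|G_U\|^2.$$

Every $v\in\mathcal V$ has $\mathbb P(Y_e=v)\ge c$, so the left side is at least $c\,\mathbb E\|\mathbb E[D_eG\mid Y']\|^2$. Now sum over $e$ and use $kr^{k-1}\le(1-r)^{-1}\le\delta^{-1}$. This proves (11).

Apply (11) to $G=\mathbb E[T\mid Y]-S_B$ and average over $s$. Since $\delta=\gamma\epsilon^{1/4}/2$, (10) gives

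$$\frac1N\sum_e\mathbb E\big\|\hat\Phi_e-\mathbb E[D_eS_B\mid Y']\big\|\le C\epsilon^{1/8}\gamma^{-1/2}. \tag{12}$$

**Step 3: the form of the score.** Let $p_e=\mathbb P(x_e=\cdot\mid y_{B\setminus e})$ and $p_e'=\mathbb P(x_e=\cdot\mid y_{B'\setminus e})$. The conditional mass function of $y_e$ given $y_{B\setminus e}$ is $f^{p_e}$. Differentiating its logarithm gives

$$S_{B\cup e}-S_{B\setminus e}=\Phi(y_e;p_e,\nabla_\theta p_e).$$

Adding a constant to $\Phi_a$ only adds a multiple of $p_e$ to row $a$ of the matrix argument. Hence $D_eS_B=\Phi(\cdot;p_e,\Lambda_e)$ for some matrix $\Lambda_e$.

Since $f^{p_e}\ge c$ on $\mathcal V$, Lemma 4 gives

$$\mathbb E\|\Lambda_e\|^2\le C\big(1+\mathbb E\|S_{B\cup e}-S_{B\setminus e}\|^2\big).$$

Differentiating in the edge inclusion probability and using the chain rule for Fisher information,

$$\frac d{ds}\mathbb E\operatorname{tr}I_{B_s}=\sum_e\mathbb E\|S_{B_s\cup e}-S_{B_s\setminus e}\|^2.$$

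The integral of this over $[0,1]$ is $\operatorname{tr}I_A\le CN$. The random $s$ has density $2/\gamma$ on its range, so

$$\frac1N\sum_e\mathbb E(1+\|\Lambda_e\|)^2\le C/\gamma. \tag{13}$$

For fixed $s$, put $m_e(s)=\mathbb E\|p_e\|^2\in[0,1]$. The martingale property of posteriors gives $\mathbb E\|p_e-p_e'\|^2=m_e(s+\delta)-m_e(s)$. Averaging over $s$,

$$\mathbb E\|p_e-p_e'\|^2\le2\delta/\gamma=\epsilon^{1/4}. \tag{14}$$

**Step 4: inversion.** The map $\Phi$ is affine in $\Lambda$ and is $C(1+\|\Lambda\|)$-Lipschitz in $p$. Put $\bar\Lambda_e=\mathbb E[\Lambda_e\mid Y']$. Since $p'_e$ is a function of $Y'$,

$$\big\|\mathbb E[D_eS_B\mid Y']-\Phi(\cdot;p_e',\bar\Lambda_e)\big\|\le C\,\mathbb E\big[(1+\|\Lambda_e\|)\|p_e-p'_e\|\mid Y'\big].$$

By Cauchy–Schwarz and (12)–(14), the average expected distance from $\hat\Phi_e$ to $\Phi(\cdot;p_e',\bar\Lambda_e)$ is at most $C\epsilon^{1/8}\gamma^{-1/2}$.

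The least squares fit is at least as close to $\hat\Phi_e$, up to an error $C\epsilon(1+\|\bar\Lambda_e\|)$ from the net. The triangle inequality, Lemma 4 and (13) now give

$$\frac1N\sum_e\mathbb E\|\hat p_e-p_e'\|_1\le C\epsilon^{1/8}\gamma^{-1/2}.$$

Finally, $\hat p_e$ is computed from $y_{B'\setminus e}$ and independent randomness. Given these, $y_e$ has mass function $f^{p_e'}$. Let $q_e=\mathbb P(x_e=\cdot\mid y_{B'\cup e})$, so that $q_e(a)\propto p'_e(a)f_a(y_e)$. The conditional expectation of $\|\hat q_e-q_e\|_1$ is then at most

$$\sum_{v,a}|\hat p_e(a)-p_e'(a)|f_a(v)+\sum_v|f^{\hat p_e}(v)-f^{p_e'}(v)|\le2\|\hat p_e-p_e'\|_1,$$

where $v$ ranges over the whole support. Averaging over $e$ completes the proof. ∎
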